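# Convoys and Even Spacing in a Fluid Model of Threshold Decision-Making between Two Large Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a group of robots that switch between two trash patches by an efficiency threshold and interact only through the trash they remove. We use a deterministic fluid model with an ideal threshold and constant supply. Our global results hold for large patches, initial trash densities below the threshold, and all but finitely many pairs of supply rates. We prove that identical constant-speed robots whose capacity exceeds the supply merge into a single convoy from almost every initial state. Eventually the two tasks are never served at the same time. We also prove that if speed rises steeply enough with trash density, robots with distinct initial phases become nearly evenly spaced, still without communication. Both results rest on an identity showing that the averaged gaps between robots follow the replicator dynamics of a strictly monotone game. For patches of any size, we give an explicit sufficient condition for local stability of the convoy.

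## I. INTRODUCTION

A robot can decide for itself when to abandon a task by monitoring its own performance and leaving when that performance is too low. Threshold rules are widely used for task allocation because they need no coordinator [2], [3]. Amorim, Santos, Park, Franci, and Leonard [1] realize such a rule with nonlinear opinion dynamics coupled to motion. Their robots leave a patch when the trash collected per distance travelled falls to a threshold. The robots exchange no messages, since each one observes the effect of the others on the trash.

We ask whether this indirect interaction divides the group between the tasks. The analysis in [1] concerns one robot, and groups are studied there by simulation. We show that the division can be correct on average and yet fail at every instant. A robot that arrives just behind another finds less trash, gives up sooner, and closes the gap. We prove that, in a fluid model with large patches, this continues until the whole group travels together. We then show how to reverse the effect by changing only how fast each robot drives.

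The local mechanism is familiar from bus bunching [4], which has also been modeled as synchronization [5], and from the clustering of servers in polling systems [6]. A standard remedy measures the gaps between vehicles [7], which our robots cannot do. In the foraging and allocation models of [8], [9], cohesion or dispersal comes from exchanging beliefs or opinions.

The closest global results concern oscillators. Mirollo and Strogatz [10] prove almost global synchronization under pulse coupling. Mauroy and Sepulchre [11] prove a dichotomy between synchrony and even spacing for a class of monotone coupling functions, which must jump at zero. Our coupling function is continuous and is not monotone. Polyanskiy, Rigollet, and Yao [12] show, for smooth couplings, that a bound on the third derivative makes every unsynchronized equilibrium unstable. For equal supplies our averaged coupling meets their bound if that derivative is read as a measure, and we borrow their idea of integrating over each gap. The identity we obtain gives more than instability. It shows that there are finitely many equilibria up to rotation, which lets us pass from the averaged equations to the switched system. It also gives global convergence when the coupling is repulsive.

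We make four contributions, all for the model of Section II. First, at constant speed and any patch size, we find the mean allocation and a condition for local stability of the convoy. Second, we identify the averaged gap dynamics with a monotone population game. Third, we prove that a constant-speed group with capacity above supply forms a convoy from almost every initial state. Fourth, we give speed laws that produce nearly even spacing from any distinct initial phases. The last two results assume large patches, initial densities below the threshold, and supply rates outside an explicit finite set.

Section II defines the model and Section III contains the analysis. Section IV draws consequences for task allocation, and Section V discusses limitations.

## II. COUPLED THRESHOLD DECISIONS AND RESOURCE DYNAMICS

We consider $n\ge2$ identical robots and two patches. We idealize the setting of [1] in three ways. Trash is a well-mixed continuous quantity. The opinion dynamics act as a sharp threshold, with their transient absorbed into a fixed travel time. Robots do not obstruct one another.

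### A. Threshold Rule

Let $N$ be the trash a robot has collected and $D$ the distance it has driven since entering its current patch. The efficiency in [1] has the form $q=(N+q_0)/(D+D_0)$, with $q_0\gg D_0>0$. The robot leaves when $q$ falls to the value at which its opinion reaches a saddle node. We choose the unit of trash so that this value is 1. A visit then ends when

$$D-N=c,\qquad c:=q_0-D_0>0. \tag{1}$$

The robot travels for a time $\tau>0$, enters the other patch, and resets $N$ and $D$. We call the final value of $N$ the *haul* of the visit.

### B. Resource Dynamics and Speed Laws

Patch $j\in\{1,2\}$ has area $1/\varepsilon$, receives trash at rate $a_j>0$, and has trash density $r_j\ge0$. A robot there drives at speed $v(r_j)$ and collects $r_j$ per unit distance. With $k_j$ robots present,

$$\dot r_j=\varepsilon\,\big(a_j-k_j\,v(r_j)\,r_j\big). \tag{2}$$

At a fixed density $x<1$, the duration and haul of a visit would be

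$$T(x)=\frac{c}{v(x)(1-x)},\qquad H(x)=\frac{cx}{1-x}.$$

We write $T_j=T(r_j)$, $T_j'=T'(r_j)$, and $H_j=H(r_j)$. A round trip would take $P(r)=T_1+T_2+2\tau$, with a fraction $\lambda_j(r)=T_j/P$ spent in patch $j$.

We compare two kinds of speed law.

- **Constant speed:** $v\equiv1$. Then $T=c+H$ and $T'>0$. At the threshold density the group can collect at rate $n$, which we call its capacity.
- **Adaptive speed:** $v$ is smooth and positive on $[0,1)$ and $T'<0$. An example is $v(x)=v_0(1-x)^{-2}$.

### C. Coupled Dynamics

While $r_1,r_2<1$, the quantity $D-N$ increases during each visit, so one phase $\varphi_i$ describes robot $i$. Let $L=2(c+\tau)$, $I_1=[0,c)$, and $I_2=[c+\tau,2c+\tau)$. Robot $i$ is in patch $j$ when $\varphi_i\in I_j$ modulo $L$, and

$$\dot\varphi_i=\begin{cases}c/T(r_j),&\text{in patch }j,\\ 1,&\text{in transit.}\end{cases} \tag{3}$$

Let $\Theta(\varphi,r)$ be the time needed to go from phase $0$ to phase $\varphi$ at frozen densities $r$, divided by $P(r)$. Set $\theta_i=\Theta(\varphi_i,r)$. All robots obey the same scalar equation (3), so they never overtake one another. We label them so that $\theta_1\le\dots\le\theta_n\le\theta_{n+1}:=\theta_1+1$.

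The *headways* $g_i=\theta_{i+1}-\theta_i$ lie in the simplex $\Delta=\{g\ge0:\sum_i g_i=1\}$. A vertex of $\Delta$ is a *convoy*, and the center of $\Delta$ is *even spacing*.

## III. ANALYSIS OF GROUP BEHAVIOR

Section III-A treats patches of any size. Sections III-B and III-C derive the headway dynamics for large patches and reveal their structure. Section III-D proves the global results.

### A. Mean Allocation and Local Stability of the Convoy

We first find what is needed for all robots to keep switching.

**Proposition 3.1 (Mean Allocation).** *Let the speed be constant and $\varepsilon>0$. If the durations of all visits along a solution are bounded, then $n>a_1+a_2$, and the time average of $k_j$ converges to*

$$\bar k_j=a_j+\frac{c}{2(c+\tau)}\,(n-a_1-a_2). \tag{4}$$

*Proof.* By (1), a visit with haul $N$ lasts $c+N$. Since $\dot r_j\ge-n\varepsilon r_j$, a visit that starts at density $p$ has haul at least $pce^{-n\varepsilon c}$. Thus the densities at entry times are bounded. Entries occur at bounded intervals, so the densities are bounded at all times. The trash collected in patch $j$ by time $t$ is therefore $a_jt+O(1)$.

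Let $m(t)$ count the round trips completed by all robots. Then

$$\int_0^tk_j=c\,m(t)+a_jt+O(1),\qquad nt=L\,m(t)+(a_1+a_2)t+O(1).$$

Since $m(t)$ grows at least linearly, $n>a_1+a_2$. Eliminating $m(t)$ gives (4). ∎

On average, each patch receives the robots it needs plus an equal share of the surplus. This average can be achieved by a convoy. For $n>a_1+a_2$, put $\alpha_j=a_j/n$, $\mu=n\varepsilon$, and

$$P^*=\frac{L}{1-\alpha_1-\alpha_2},\qquad T_j^*=c+\alpha_jP^*,\qquad E_j=e^{-\mu T_j^*},$$

$$p_j=\alpha_j+\frac{\mu\alpha_j(P^*-T_j^*)}{1-E_j},\qquad \hat p_j=\alpha_j+(p_j-\alpha_j)E_j.$$

**Proposition 3.2 (Local Stability of the Convoy).** *Let the speed be constant, $n>a_1+a_2$, and $\varepsilon>0$. There is a periodic convoy that enters patch $j$ at density $p_j$ and leaves at density $\hat p_j<1$. To first order, a visit to patch $j$ multiplies time lags between robots by $(1-p_j)/(1-\hat p_j)$. If $p_j+\hat p_j<2$ for both $j$, the periodic orbit is locally exponentially stable.*

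*Proof.* We have $\dot r_j=\mu(\alpha_j-r_j)$ while the convoy is present and $\dot r_j=\mu\alpha_j$ otherwise. The stated values solve these equations periodically, satisfy $T_1^*+T_2^*+2\tau=P^*$, and give each robot the haul $\alpha_jP^*=T_j^*-c$. During a visit $D-N$ starts at $0$ and is strictly convex in time. It therefore first reaches $c$ at time $T_j^*$, with slope $1-\hat p_j>0$.

Now delay the entry of robot $i$ into patch $j$ by a small $d_i$, and shift time so that the mean delay is zero. Let $\zeta=(\zeta_1,\zeta_2)$ be the perturbation of the densities during the preceding trip. Early and late entries cancel to first order, so $r_j$ is perturbed by $\zeta_je^{-\mu t}$ during the visit. Corrections on the short intervals in which robots enter or leave affect the hauls only at second order. By (1), the exit delays $d_i'$ satisfy

$$(1-\hat p_j)\,d_i'=(1-p_j)\,d_i+(1-E_j)\,\zeta_j/\mu$$

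up to second-order terms. This gives the stated multiplier. Its modulus is less than 1 when $p_j+\hat p_j<2$, because $p_j>\hat p_j$.

The mean duration and the mean haul both grow by the mean $\bar d'$ of the $d_i'$. After shifting time by $\bar d'$, the trash balance gives $\zeta\mapsto\zeta-\mu\bar d'(e_j-\alpha)$, where $e_j$ is the $j$th unit vector. Write $\zeta=z-(z_1+z_2)\alpha$. The visit changes only $z_j$, by

$$-\frac{\beta_j\zeta_j}{1-\alpha_j},\qquad \beta_j=\frac{(1-\alpha_j)(1-E_j)}{1-\hat p_j}>0.$$

The quadratic form $z_1^2/\alpha_1+z_2^2/\alpha_2-(z_1+z_2)^2$ is positive definite, since $\alpha_1+\alpha_2<1$. It changes by $-\beta_j(2-\beta_j)\zeta_j^2/(\alpha_j(1-\alpha_j))$.

The hypothesis reads $(p_j-\alpha_j)(1+E_j)<2(1-\alpha_j)$, which gives $\beta_j<1+E_j<2$. Hence a round trip strictly decreases the form unless $\zeta=0$. The return map is thus differentiable at the convoy, with spectral radius less than 1. ∎

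The condition holds for small $\varepsilon$, since $p_j$ and $\hat p_j$ tend to $1-c/T_j^*$. As $\varepsilon\to\infty$ the multipliers diverge, so the periodic convoy is linearly unstable in very small patches.

### B. Reduction for Large Patches

Let $\chi_j(\theta,r)$ be the 1-periodic indicator of the arc of angles that corresponds to patch $j$. The arc has length $\lambda_j$, and its endpoints are smooth in $r$. Differentiating the definition of $\Theta$ gives

$$\frac{\partial\Theta}{\partial r_j}=\frac{T_j'}{T_j}B_j(\Theta,r),\qquad B_j(\theta,r)=\int_0^\theta\big(\chi_j(y,r)-\lambda_j\big)\,dy.$$

Measure time in round trips, by $ds/dt=1/P(r)$ with $s(0)=0$, and set $\xi_i=\theta_i-s$. Then (2) and (3) become exactly

$$\frac{dr_j}{ds}=\varepsilon\Big(a_jP-\frac{H_j}{\lambda_j}\sum_l\chi_j(s+\xi_l,r)\Big),\qquad \frac{d\xi_i}{ds}=\sum_j\frac{T_j'}{T_j}B_j(s+\xi_i,r)\frac{dr_j}{ds}. \tag{5}$$

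With $w=(r,\xi)$, this has the form $dw/ds=\varepsilon G(s,w)$. The average $f(w)=\int_0^1G(s,w)\,ds$ has components

$$f_j^r=a_jP-nH_j,\qquad f_i^\xi=\omega(r)-\sum_l\Gamma(\xi_i-\xi_l), \tag{6}$$

where $\omega=\sum_j(T_j'/T_j)f_j^r\int_0^1B_j\,d\theta$ and

$$\Gamma=\sum_j\gamma_j\Gamma_j,\qquad \gamma_j=\frac{T_j'H_j}{T_j\lambda_j},\qquad \Gamma_j(x)=\int_0^1B_j(y+x,r)\big(\chi_j(y,r)-\lambda_j\big)\,dy.$$

We have $\Gamma_j(0)=\int_0^1B_j\,\partial_\theta B_j=0$. The derivative of $\Gamma_j$ is the overlap of two arcs minus its mean:

$$\Gamma_j'(x)=\sum_{m\in\mathbb Z}\big(\lambda_j-|x-m|\big)_+-\lambda_j^2. \tag{7}$$

Hence $\Gamma$ is odd and 1-periodic, and $f$ has a locally Lipschitz derivative.

Statements about almost every initial state require us to compare pairs of solutions, although $G$ is discontinuous. We use the local average, a standard device [13], and write $\bar w_m=(\bar r_m,\bar\xi_m)=\int_m^{m+1}w(s)\,ds$. Let $O_{\rm Lip}(\delta)$ denote a function of $w(m)$ whose supremum and Lipschitz constant are both $O(\delta)$.

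**Lemma 3.3 (Averaging with Lipschitz Error).** *Fix $R<1$. For small $\varepsilon$ and $w(m)\in[0,R]^2\times\mathbb R^n$, we have $w(s)=w(m)+O_{\rm Lip}(\varepsilon)$ uniformly for $s\in[m,m+2]$, and*

$$\bar w_{m+1}=\bar w_m+\varepsilon f(\bar w_m)+O_{\rm Lip}(\varepsilon^2). \tag{8}$$

*Proof.* Take $m=0$ and write $w_0=w(0)$. The jumps of $G$ lie on surfaces $s=\sigma(w)$, where $\sigma(w)$ is an arc endpoint minus some $\xi_l$. Boundedly many of them matter on $[0,2]$, and $s-\sigma(w(s))$ increases at rate $1+O(\varepsilon)$.

Suppose two solutions have maximum distance $\delta$ on $[0,2]$. Their indicators differ on a set of times of measure $O(\delta)$, so the integrals of $G$ along them differ by $O(\delta)$. Their difference therefore changes by $O(\varepsilon\delta)$. For small $\varepsilon$ this bounds $\delta$ by twice the initial distance and proves the first claim.

Let $\Lambda(s)=(1-|s-1|)_+$. By the definition of $\bar w_m$ and the periodicity of $G$,

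$$\bar w_1-\bar w_0=\varepsilon\int\Lambda(s)\,G(s,w(s))\,ds,\qquad f(w_0)=\int\Lambda(s)\,G(s,w_0)\,ds.$$

We show that the two integrals differ by $O_{\rm Lip}(\varepsilon)$. Locally, $G$ is a finite sum of terms $U(s,w)$ and $U(s,w)\mathbf 1[s\ge\sigma(w)]$, where $U$ is Lipschitz and piecewise smooth, with breaks only on the same surfaces. We treat the second kind of term. The first is the same without a boundary term.

Extend $w(s)$ by constants outside $[0,2]$. By the first claim, $\sigma(w(s))-\sigma(w_0)$ is $\varepsilon$ times a bounded Lipschitz function of $(s,w_0)$. The crossing time is thus $s^*=\sigma(w_0)+O_{\rm Lip}(\varepsilon)$. For almost every $w_0$, the gradient of $\int_{s^*}^\infty\Lambda(s)U(s,w(s))\,ds$ is

$$-\Lambda(s^*)\,U(s^*,w(s^*))\,\nabla s^*+\int_{s^*}^\infty\Lambda(s)\,U_w(s,w(s))\,\frac{\partial w(s)}{\partial w_0}\,ds.$$

Replacing $w(s)$ by $w_0$ and $s^*$ by $\sigma(w_0)$ changes the integral and its gradient by $O(\varepsilon)$. Indeed, $\Lambda$ and $U$ are Lipschitz, while $U_w(s,w(s))-U_w(s,w_0)$ is bounded and is $O(\varepsilon)$ outside a set of times of measure $O(\varepsilon)$. The domain is convex, so the gradient bound is a Lipschitz bound.

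Finally, $f(w_0)=f(\bar w_0)+O_{\rm Lip}(\varepsilon)$ because $Df$ is Lipschitz. ∎

From now on we assume either constant speed with $n>a_1+a_2$, or adaptive speed.

**Lemma 3.4 (Convergence of the Densities).** *The field $f^r$ has a unique zero $r^*\in(0,1)^2$. Fix $r_{\max}<1$ and $\delta>0$. For small $\varepsilon$, every solution of (2), (3) with $r(0)\in[0,r_{\max}]^2$ keeps $r$ in a compact subset of $[0,1)^2$ that is independent of $\varepsilon$ and $\delta$. It also eventually satisfies $|r-r^*|<\delta$.*

*Proof.* The function $H$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. A zero of $f^r$ has $H_j=a_ju$ with $nu=P$. At constant speed, $P=L+(a_1+a_2)u$. At adaptive speed, $P$ is positive and decreasing in $u$. In both cases there is exactly one solution $u>0$.

For large $u$, the box $Q=\{r:H_j\le a_ju,\ j=1,2\}$ contains $[0,r_{\max}]^2$ away from its upper sides, and $P<nu$ on $Q$. Then $f_j^r$ is negative and bounded away from zero near the side $H_j=a_ju$. Apply Lemma 3.3 on a square whose upper sides lie beyond those of $Q$. By induction, $\bar r_m\in Q$ for all $m$.

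Take the upper sign below for constant speed and the lower sign for adaptive speed, and define

$$W(r)=\pm\sum_j\frac1{a_j}\int_{r_j^*}^{r_j}\big(T(x)-T(r_j^*)\big)\,dx.$$

This is positive except at $r^*$. With $\tilde T_j=T_j-T(r_j^*)$ and $\tilde H_j=H_j-H(r_j^*)$,

$$\nabla W\cdot f^r=\pm\Big[(\tilde T_1+\tilde T_2)^2-n\sum_j\tilde T_j\tilde H_j/a_j\Big].$$

At constant speed $\tilde T_j=\tilde H_j$, and the bracket is negative for $r\ne r^*$ by Cauchy–Schwarz. At adaptive speed $\tilde T_j$ and $\tilde H_j$ have opposite signs, so the bracket is positive for $r\ne r^*$.

By (8), $W(\bar r_m)$ changes by $\varepsilon\nabla W\cdot f^r+O(\varepsilon^2)$ per step. For small $\varepsilon$ it therefore falls below any prescribed positive level and stays there. ∎

In particular, an adaptive law uses only a bounded range of speeds.

### C. Headways as a Population Game

Let $\psi(x)=\sum_l\Gamma(x-\xi_l)$. Under the averaged field (6), the headway $g_i$ changes at rate $\psi(\xi_i)-\psi(\xi_{i+1})$. Thus

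$$g_i'=g_i\,\pi_i(g,r),\qquad \pi_i(g,r)=-\int_0^1\psi'(\xi_i+yg_i)\,dy, \tag{9}$$

where $g_i'$ is the derivative in the slow time $\varepsilon s$. The function $\pi$ is Lipschitz up to the boundary of $\Delta$, and $\sum_ig_i\pi_i=0$. So (9) is a replicator equation in which the headways are population shares and the $\pi_i$ are payoffs.

The switched system inherits this form. Robots with equal phases stay together, so the errors that Lemma 3.3 gives for $g_i$ vanish when $g_i(m)=0$. Their Lipschitz bounds then give, for the local averages $\bar g_m$ and $s\in[m,m+1]$,

$$\bar g_{i,m+1}=\bar g_{i,m}\big(1+\varepsilon\pi_i(\bar g_m,\bar r_m)+O(\varepsilon^2)\big),\qquad g_i(s)=\bar g_{i,m}\big(1+O(\varepsilon)\big). \tag{10}$$

We now evaluate $\lambda_j$, $\gamma_j$, and $\Gamma$ at $r^*$, and write $\pi(g)=\pi(g,r^*)$. Both $\gamma_j$ have the sign of $T'$.

We call the supply *resonant* if some integer $1\le m\le n$ makes both $m\lambda_1$ and $m\lambda_2$ integers. For given $n,c,\tau,v$, only finitely many pairs $(a_1,a_2)$ are resonant. Indeed, $(\lambda_1,\lambda_2)$ determines $P=2\tau/(1-\lambda_1-\lambda_2)$, then $T_j$ and $r_j^*$, and then $a_j=nH_j/P$. At constant speed, $\lambda_j=\bar k_j/n$.

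**Theorem 3.5 (Monotonicity of the Headway Game).** *Let $g\in\Delta$. Let $h$ satisfy $\sum_ih_i=0$, with $h_i=0$ whenever $g_i=0$. Let $\phi$ be a continuous 1-periodic function with slope $h_i/g_i$ on each nondegenerate interval $[\xi_i,\xi_{i+1}]$. Then*

$$\frac{d}{du}\Big|_{u=0}h\cdot\pi(g+uh)=\frac12\sum_{j=1}^2\gamma_j\sum_{l=1}^n\sum_{\pm}\big(\phi(\xi_l\pm\lambda_j)-\phi(\xi_l)\big)^2. \tag{11}$$

*If the supply is not resonant, the right side is nonzero for $h\ne0$, and for all distinct $g,\hat g\in\Delta$,*

$$\operatorname{sign}\big[(g-\hat g)\cdot(\pi(g)-\pi(\hat g))\big]=\operatorname{sign}T'. \tag{12}$$

*Proof.* Moving each $\xi_l$ by $u\phi(\xi_l)$ changes $g$ to $g+uh$. It moves the point $x=\xi_i+yg_i$ by $u\phi(x)$. Since $\Gamma'$ is piecewise linear, we may differentiate under the integral in (9) when $g_i>0$. Using $h_i\,dy=\phi'(x)\,dx$, the left side of (11) equals

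$$-\sum_l\int_0^1\Gamma''(x-\xi_l)\,\big(\phi(x)-\phi(\xi_l)\big)\,\phi'(x)\,dx.$$

By (7), $-\Gamma_j''$ is the periodization of $\operatorname{sign}(y)\mathbf 1[|y|<\lambda_j]$. The term with indices $j,l$ is therefore

$$\frac{\gamma_j}{2}\int_{-\lambda_j}^{\lambda_j}\operatorname{sign}(y)\,\frac{d}{dy}\big(\phi(\xi_l+y)-\phi(\xi_l)\big)^2\,dy,$$

which gives (11).

Suppose the right side of (11) vanishes. The piecewise linear function $\phi(x+\lambda_j)-\phi(x)$ then vanishes at every $\xi_l$ and every $\xi_l-\lambda_j$. These points include all its corners, so it vanishes identically. If $h\ne0$, then $\phi$ has at least one and at most $n$ corners modulo 1. The set of corners is invariant under the group of rotations generated by $\lambda_1$ and $\lambda_2$. That group thus has order $m\le n$, which means the supply is resonant.

For (12), take $h=g-\hat g$ and apply (11) along the open segment from $\hat g$ to $g$. Every point of it has $i$th coordinate positive whenever $h_i\ne0$. ∎

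Assume the supply is not resonant. Two equilibria of (9) at $r^*$ with the same support make the bracket in (12) vanish, so they coincide. Hence there are finitely many equilibria. Also, $\pi=0$ at even spacing, by symmetry and $\sum_ig_i\pi_i=0$. Taking $\hat g$ to be even spacing in (12) gives

$$\operatorname{sign}\sum_i\pi_i(g)=-\operatorname{sign}T'\qquad\text{for all }g\ne(1/n,\dots,1/n). \tag{13}$$

Along (9) at $r^*$, the product of the headways therefore decreases at constant speed and increases at adaptive speed. In the second case the game is strictly stable in the sense of Hofbauer and Sandholm [14], and this product is the classical Lyapunov function for replicator dynamics.

### D. Global Behavior

We now return to the switched system, with $\varepsilon$ small but fixed.

**Theorem 3.6 (Convoy at Constant Speed).** *Let the speed be constant, $n>a_1+a_2$, and the supply not resonant. For every $r_{\max}<1$ there is an $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. From Lebesgue almost every initial state $(r,\varphi)\in[0,r_{\max}]^2\times[0,L)^n$, all phase differences converge exponentially to zero modulo $L$.*

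*Proof.* At $r^*$ we have $\omega=0$ and $f^\xi=-\nabla V$, where

$$V(\xi)=\sum_{i<l}\int_0^{\xi_i-\xi_l}\Gamma(x)\,dx$$

is a $C^2$ function on the torus $\mathbb R^n/\mathbb Z^n$. Its critical points give equilibria of (9). They therefore form finitely many circles, each consisting of the common rotations of one configuration. Fix $\eta>0$ less than a third of the distance between distinct circles, and small enough for Steps 2 and 3.

*Step 1: every solution eventually stays near one circle.* By Lemmas 3.3 and 3.4, for any $\delta>0$ and small $\varepsilon$ we eventually have $|\bar r_m-r^*|<\eta$ and

$$\bar\xi_{m+1}=\bar\xi_m-\varepsilon\big(\nabla V(\bar\xi_m)+e_m\big),\qquad |e_m|\le\delta. \tag{14}$$

Let $\kappa>0$ bound $|\nabla V|$ from below at distance at least $\eta/4$ from the circles. Choose $\eta'<\eta/4$ so that $V$ varies by less than $\kappa\eta/10$ on the $\eta'$-neighborhood of each circle.

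For small $\delta$ and $\varepsilon$, each step that starts outside these neighborhoods lowers $V$ by at least $\frac12|\nabla V(\bar\xi_m)|\,|\bar\xi_{m+1}-\bar\xi_m|$. This is bounded below by a positive multiple of $\varepsilon$, so the sequence visits the neighborhoods infinitely often.

Call an excursion between consecutive visits *long* if it goes farther than $\eta$ from its starting circle. Its steps that start at distances between $\eta/4$ and $\eta$ have total length at least $\eta/2$, and its first step changes $V$ by $O(\varepsilon)$. A long excursion thus lowers $V$ by at least $\kappa\eta/5$. The end of one long excursion and the start of the next lie in the same $\eta'$-neighborhood, so $V$ rises by less than $\kappa\eta/10$ between them. As $V$ is bounded, there are finitely many long excursions.

*Step 2: circles other than the convoy capture a null set.* Let $\xi^*$ lie on such a circle. Its headway vector $g$ has at least two positive entries. On the nonzero space of vectors $h$ in Theorem 3.5, the linearization of (9) is $h\mapsto(g_i\,D\pi_i\,h)_i$. By (11), this map has a positive definite quadratic form in the inner product $\sum_{g_i>0}h_i\tilde h_i/g_i$. Its eigenvalues thus have positive real part.

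These are also eigenvalues of $J=Df(r^*,\xi^*)$, since $J$ is block triangular and the map is a quotient of a restriction of its $\xi$-block. The matrix $J$ is constant along the circle and annihilates the rotation direction $(0,\mathbf 1)$.

Split $\mathbb R^{n+2}=X^u\oplus X^c$, where $X^u$ belongs to the eigenvalues of $J$ with positive real part and $X^c$ to the rest. Choose $b>0$ and an inner product that makes the splitting orthogonal, with $\langle Jd,d\rangle\ge4b|d|^2$ on $X^u$ and $\langle Jd,d\rangle\le b|d|^2$ on $X^c$.

Consider the convex tube in which $|r-r^*|\le\eta$ and $\xi$ is within $\eta$ of the line $\xi^*+\mathbb R\mathbf 1$. There $Df=J+O(\eta)$. Suppose two sequences $\bar w_m$ stay in the tube for all $m\ge m_0$. For small $\eta$ and $\varepsilon$, Lemma 3.3 shows that their difference satisfies

$$|d_{m+1}-(I+\varepsilon J)d_m|\le\varepsilon b|d_m|/2.$$

If $|d_m^c|\le|d_m^u|$, it follows that

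$$|d_{m+1}^u|\ge(1+3\varepsilon b)|d_m^u|,\qquad |d_{m+1}^c|\le(1+2\varepsilon b)|d_m^u|.$$

The inequality $|d^c|\le|d^u|$ then persists, and $d_m^u$ is unbounded unless $d_m=0$. But $d_m^u$ is bounded, because the tube is bounded modulo $(0,\mathbf 1)\in X^c$. Hence distinct such sequences satisfy $|d_{m_0}^u|<|d_{m_0}^c|$.

Their values $\bar w_{m_0}$ therefore lie on a Lipschitz graph over a subset of $X^c$, which has measure zero. By Lemma 3.3, the map from the initial state to $\bar w_{m_0}$ has a Lipschitz inverse on its image. So the corresponding initial states also have measure zero. We discard the countable union of these sets over $m_0$, the circles, and their lifts to $\mathbb R^n$.

*Step 3: the convoy attracts.* Every remaining solution eventually stays within $\eta$ of the convoy circle, so $\bar g_m$ stays near one vertex of $\Delta$. At that vertex, the $n-1$ zero headways have payoff

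$$\pi_i=-n\Gamma'(0)=-n\sum_j\gamma_j\lambda_j(1-\lambda_j)<0.$$

For small $\eta$ and $\varepsilon$, (10) shows that these headways decay exponentially in $s$. The claim follows because $s$ is comparable to $t$ and $\Theta$ is bi-Lipschitz in $\varphi$. ∎

The same identity gives the opposite outcome when visits become shorter as the density rises.

**Theorem 3.7 (Even Spacing at Adaptive Speed).** *Let the speed be adaptive and the supply not resonant. For every $r_{\max}<1$ and $\delta>0$ there is an $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Every solution with $r(0)\in[0,r_{\max}]^2$ and distinct initial phases in $[0,L)$ eventually satisfies*

$$|r-r^*|<\delta,\qquad |g_i-1/n|<\delta\quad\text{for all }i.$$

*Proof.* Lemma 3.4 gives the first bound. By (10), the headways stay positive. The function $S(g)=-\sum_i\log(ng_i)$ is nonnegative, vanishes only at even spacing, and has compact sublevel sets in the interior of $\Delta$. Again by (10),

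$$S(\bar g_{m+1})-S(\bar g_m)=-\varepsilon\Big(\sum_i\pi_i(\bar g_m)+O\big(|\bar r_m-r^*|+\varepsilon\big)\Big),$$

uniformly up to the boundary of $\Delta$.

Fix $\ell>0$. By (13) and continuity on $\Delta$, the sum $\sum_i\pi_i$ has a positive lower bound on $\{S\ge\ell\}$. For small $\varepsilon$, Lemma 3.4 makes the error eventually less than half of this bound. From then on, $S$ falls by a fixed amount at each step that starts with $S\ge\ell$, and it changes by $O(\varepsilon)$ at any step. Thus eventually $S(\bar g_m)\le2\ell$. Taking $\ell$ small and using the second relation in (10) completes the proof. ∎

The value of $\varepsilon_0$ does not depend on how close the initial phases are, so an arbitrarily tight cluster of distinct phases disperses.

## IV. APPLICATIONS TO TASK ALLOCATION

*a) Crowding and Unattended Tasks.* Under Theorem 3.6, all phase differences eventually stay below $\tau$ modulo $L$. From then on the two patches are never occupied at the same time. Each patch is either empty or holds all $n$ robots, except during a vanishing fraction of the time. The mean allocation (4) does not reveal this.

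For example, take $n=10$, $c=2$, $\tau=1$, and $a_1=a_2=5/2$. Then $P^*=12$, $r_j^*=3/5$, and $\lambda_j=5/12$, so the supply is not resonant. The mean occupancy is $25/6$, while the actual occupancy in large patches alternates between 0 and 10. The attraction can also be strong. Proposition 3.2 gives local stability for all $\varepsilon\le0.08$. At $\varepsilon=0.03$ we have $p_j\approx0.926$ and $\hat p_j\approx0.401$, so one round trip divides small lags by about 65.

*b) Declustering without Communication.* An adaptive law keeps the decision rule (1). It requires only that a robot sense how much trash it is collecting per unit distance. In the example, take

$$v(x)=\Big(\frac{2}{5(1-x)}\Big)^2.$$

Since $v(3/5)=1$, the equilibrium density, speed, and round-trip time of the averaged system are unchanged. For small $\varepsilon$, Theorem 3.7 now shows that each patch eventually holds 4 or 5 robots at all times.

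When supplies differ, the patch with greater supply still receives more sweeping at equilibrium. A visit covers the distance $c+H(r_j^*)$, and $H(r_j^*)$ is proportional to $a_j$.

*c) Heterogeneous Robots.* In the simulations of [1], a faster robot switches before a slower one. In our model, the shared trash cancels the long-run effect of a small enough speed difference.

**Proposition 4.1 (Locking of Unequal Robots).** *Under the hypotheses of Theorem 3.6, multiply the speed of robot $i$, in the patches and in transit, by $1+\varepsilon\nu_i$. There are $\nu_0,\varepsilon_0>0$ such that, if $\max_i|\nu_i|\le\nu_0$ and $\varepsilon<\varepsilon_0$, then from almost every initial state in that theorem the numbers of switches made by any two robots differ by a bounded amount.*

*Proof.* In (5), $d\xi_i/ds$ gains the term $\varepsilon\nu_i$, and the $l$th indicator gains the factor $1+\varepsilon\nu_l$. The proof of Lemma 3.3 then gives (8) with $f+(0,\nu)$ in place of $f$. Lemma 3.4 is unchanged.

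In Step 1 of Theorem 3.6, a small $\nu$ is absorbed into the error in (14). In Step 2, it cancels from differences of solutions. Neither step needs the robots to keep their order. So almost every solution eventually stays near one lift of the convoy circle, and the differences $\theta_i-\theta_l$ are bounded. Each unit increase of $\theta_i$ corresponds to two switches. ∎

## V. DISCUSSION AND FINAL REMARKS

In the large-patch regime studied here, the long-run schedule is decided by whether a richer patch lengthens or shortens a visit. The efficiency threshold at constant speed lengthens it and produces a convoy. An adaptive speed shortens it and produces nearly even spacing. This does not conflict with the declustering simulated in [1], which concerns a spatial jam under collision avoidance.

The results are for the idealized model, and $\varepsilon_0$ is not explicit. The global theorems do not cover resonant supplies or initial densities at or above the threshold. The interaction per round trip is of order $\varepsilon$, so it can be outweighed by larger speed differences or by the randomness of discrete trash and waypoints. It remains open how much randomness the convoy tolerates, and whether it is almost globally attracting throughout the stable range of Proposition 3.2.
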